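\documentclass{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hX}{\widehat{\mathbf{X}}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\allowdisplaybreaks[4]

\begin{document}

\title{A Short Convergence Proof for Distributed Stochastic Zeroth-Order Optimization with Compressed Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Com-DSZO algorithm of Hua, Liu, Hong and Ren solves constrained stochastic convex problems over a network from function values and compressed messages. We give a short, self-contained proof of its $\mathcal{O}(1/\sqrt{T})$ rate. The proof telescopes a single potential: the squared distance of all local states to a solution, plus the compression error. It needs no recursion for the consensus error and no estimate of the projection error. The resulting bound is explicit, covers smooth and nonsmooth objectives together, and holds for a larger range of consensus step sizes, which does not depend on the spectral gap.
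\end{abstract}

\section{Introduction}
In distributed convex optimization, the agents of a network minimize the average of their private loss functions by exchanging messages with their neighbors. Such problems arise in learning, estimation and resource allocation. The basic method for constrained problems alternates local averaging with projected subgradient steps \cite{nop,ram}.

When only function values are available, Zeroth-Order (ZO) methods replace the gradient by a random estimate built from one or two evaluations \cite{fkm,duchi,shamir}. When bandwidth is scarce, the messages must also be compressed. Choco-Gossip \cite{choco} tolerates biased compressors by transmitting the compressed difference between a state and its public copy. Rescaling extends this device to some non-contractive compressors \cite{liao,yi}.

Hua, Liu, Hong and Ren \cite{hua} combined these ingredients in Com-DSZO. Their main theorem bounds the expected optimality gap, summed over $T$ iterations, by $\mathcal{O}(\sqrt{T})$, and quantifies the effect of compression. The proof follows the network average. Because projection does not commute with averaging, it must control a projection error, and for this it first solves two coupled recursions for the consensus and compression errors. Projected gradient descent with Choco-Gossip had been studied in the online setting in \cite{tu,cao}, and the analysis in \cite{tu} also goes through the average and the projection error.

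Recent work deals with the projection by changing the algorithm. The method of \cite{yang1} uses two levels of blocking and repeated compression. The methods of \cite{zhou,yang2} gossip dual variables, which are never projected. Each relies on a separate contraction theorem for compressed gossip, and none is an analysis of Com-DSZO.

The result closest to our argument is due to Zhang, You and Xie \cite[Theorem~1]{zyx}. For average consensus, with no objective and no constraint, they showed that a weighted sum of the consensus and compression errors of Choco-Gossip contracts under a step-size condition free of the spectral gap. Our key lemma extends that result to projected gradient steps. To this end we measure the distance of all local states to a fixed feasible point, as is classical without compression \cite{nop,ram}, and regard mixing as a gradient step on a quadratic penalty \cite{yly}. The contributions are the following.
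\begin{enumerate}
\item We prove the main theorem of \cite{hua}, for the same algorithm and all of its admissible step sizes, from one descent inequality (Lemma~\ref{lem:descent}). The consensus error enters this inequality with a negative sign, so it never has to be estimated.
\item The same proof covers nonsmooth objectives, and it needs no assumption on the variance of stochastic gradients.
\item The implicit condition of \cite{hua} on the consensus step size $\gamma$ is relaxed to $\gamma\beta\le\psi r\omega/4$, in the notation of Section~\ref{sec:prelim}. The logarithmic terms and the factor $(1-\kappa_0)^{-1}$ of the original bound \eqref{eq:old} disappear.
\end{enumerate}

\textit{Notation:} The closed unit ball and the unit sphere of $\R^d$ are $\mathbb{B}$ and $\mathbb{S}$. Norms and inner products are Euclidean for vectors and Frobenius for matrices, except that $\|\cdot\|_2$ is the spectral norm. For a positive semidefinite matrix $\bA$, let $\|\bX\|_{\bA}^2=\langle\bA\bX,\bX\rangle$. We write $\mathbf{1}$ for the all-ones vector of $\R^n$, $\bH=\frac1n\mathbf{1}\mathbf{1}^{\mathsf T}$, and $\Pi_S$ for the projection onto a closed convex set $S$.

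\section{Problem Formulation and Preliminaries}\label{sec:prelim}
\subsection{The Constrained Problem and the Network}
Consider $n\ge2$ agents and the problem
\begin{equation}\label{eq:problem}
\min_{x\in\Omega}f(x)=\frac1n\sum_{i=1}^nf_i(x),\quad f_i(x)=\E_{\xi_i}[F_i(x,\xi_i)].
\end{equation}
Agent $i$ can draw $\xi_i$ and evaluate $F_i(\cdot,\xi_i)$. It communicates with a set $\mathcal{N}_i\ni i$ of neighbors, and the weight matrix $\bW$ has $\bW_{i,j}=0$ for $j\notin\mathcal{N}_i$.

\begin{assum}\label{as:graph}
$\bW$ is symmetric, $\bW\mathbf{1}=\mathbf{1}$, and $\|\bW-\bH\|_2=1-\delta$ with $\delta\in(0,1]$.
\end{assum}

With $\beta=\|\bI-\bW\|_2$, this gives
\begin{equation}\label{eq:spectrum}
\delta(\bI-\bH)\preceq\bI-\bW\preceq\beta\bI,\qquad\delta\le\beta.
\end{equation}
Fix a smoothing radius $\mu>0$ and a shrinkage factor $\epsilon\in[0,1]$, and let $\Omega_\epsilon=(1-\epsilon)\Omega$.

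\begin{assum}\label{as:set}
$\Omega$ is nonempty, closed and convex, and $\Omega\subseteq\bar R\,\mathbb{B}$.
\end{assum}

\begin{assum}\label{as:f}
Each $F_i(\cdot,\xi_i)$ is convex and $L_f$-Lipschitz on a convex set $\mathcal{D}$ that contains $\Omega$ and the query region $\Omega_\epsilon+\mu\mathbb{B}$.
\end{assum}

\begin{rem}
If $\underline R\,\mathbb{B}\subseteq\Omega$ and $\mu\le\epsilon\underline R$, then $\Omega_\epsilon+\mu\mathbb{B}\subseteq(1-\epsilon)\Omega+\epsilon\Omega=\Omega$, so one may take $\mathcal{D}=\Omega$ \cite{fkm}. This is the role of the inner radius $\underline R$ in \cite{hua}. The value $\epsilon=\mu/(2\underline R)$ stated there is half of what the inclusion requires, so the estimator bounds of \cite{hua} also presuppose regularity at the query points. Our results cover that value, and also $\epsilon=\mu/\underline R$ with regularity on $\Omega$ alone.
\end{rem}

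\subsection{Two-Point Gradient Estimation}
For $u$ uniform on $\mathbb{S}$ and independent of $\xi_i$, let
\begin{equation}\label{eq:estimator}
\mathbf{g}_i(x)=\frac d\mu\big(F_i(x+\mu u,\xi_i)-F_i(x,\xi_i)\big)u.
\end{equation}
The next lemma is the standard smoothing argument of \cite{fkm}.

\begin{lem}\label{lem:estimator}
Under Assumption~\ref{as:f}, for all $x,z\in\Omega_\epsilon$ we have $\|\mathbf{g}_i(x)\|\le dL_f$ and
\begin{equation*}
\langle\E[\mathbf{g}_i(x)],x-z\rangle\ge f_i(x)-f_i(z)-\mu L_f.
\end{equation*}
\end{lem}
\begin{IEEEproof}
The first bound is Lipschitz continuity. Extend $f_i$ to the convex $L_f$-Lipschitz function $\inf_{y\in\mathcal{D}}\{f_i(y)+L_f\|\cdot-y\|\}$ on $\R^d$, and let $f_i^\mu(x)=\E[f_i(x+\mu v)]$ with $v$ uniform on $\mathbb{B}$. Then $f_i^\mu$ is convex, and $f_i\le f_i^\mu\le f_i+\mu L_f$ by Jensen's inequality and Lipschitz continuity. The divergence theorem gives $\nabla f_i^\mu(x)=\frac d\mu\E[f_i(x+\mu u)u]$, which equals $\E[\mathbf{g}_i(x)]$ because $\E[u]=0$. Now use $\langle\nabla f_i^\mu(x),x-z\rangle\ge f_i^\mu(x)-f_i^\mu(z)$.
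\end{IEEEproof}

\subsection{Compression Operators}
\begin{assum}\label{as:c}
There are $r>0$ and $\omega\in(0,1]$ such that the possibly random map $\mathcal{C}:\R^d\to\R^d$ satisfies $\E\|\mathcal{C}(x)/r-x\|^2\le(1-\omega)\|x\|^2$ for every input $x$.
\end{assum}

Throughout, $\psi\in(0,1/r]$ and $c_0=\psi r\omega/2\in(0,1/2]$. As in \cite{hua}, write $x-\psi\mathcal{C}(x)=(1-\psi r)x+\psi r(x-\mathcal{C}(x)/r)$. Convexity of the squared norm gives
\begin{equation}\label{eq:contract}
\E\|x-\psi\mathcal{C}(x)\|^2\le(1-2c_0)\|x\|^2.
\end{equation}

\section{The Compressed Zeroth-Order Algorithm}
We recall Com-DSZO from \cite{hua}. Agent $i$ starts from $x_{i,0}\in\Omega$ and $\hat x_{i,0}=b_{i,0}=0$. At iteration $k\ge0$ it sends $q_{i,k}=\mathcal{C}(x_{i,k}-\hat x_{i,k})$ to its neighbors and computes
\begin{align*}
\hat x_{i,k+1}&=\hat x_{i,k}+\psi q_{i,k},\\
b_{i,k+1}&=b_{i,k}+\psi\Big(q_{i,k}-\sum\nolimits_{j\in\mathcal{N}_i}\bW_{i,j}q_{j,k}\Big),\\
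x_{i,k+1}&=\Pi_{\Omega_\epsilon}\big[x_{i,k}-\gamma b_{i,k+1}-\eta_k\mathbf{g}_i(x_{i,k})\big].
\end{align*}
Every call to $\mathcal{C}$ or $\mathbf{g}_i$ uses fresh randomness. The analysis uses no property of $\mathbf{g}_i(x_{i,0})$, so it does not matter whether the first query lies in $\mathcal{D}$.

Let $\bX_k,\hX_k,\bG_k\in\R^{n\times d}$ have rows $x_{i,k}$, $\hat x_{i,k}$ and $\mathbf{g}_i(x_{i,k})$, and put $\bA=\gamma(\bI-\bW)$. By induction, $b_{i,k}$ is the $i$-th row of $(\bI-\bW)\hX_k$. With $\mathcal{C}$ acting row by row, the algorithm is therefore
\begin{subequations}
\begin{align}
\hX_{k+1}&=\hX_k+\psi\,\mathcal{C}(\bX_k-\hX_k),\label{eq:hat}\\
\bX_{k+1}&=\Pi_{\Omega_\epsilon^n}[\bX_k-\bP_k],\quad\bP_k=\bA\hX_{k+1}+\eta_k\bG_k.\label{eq:x}
\end{align}
\end{subequations}

\section{Main Results}
Let $x^*$ solve \eqref{eq:problem} and let $\bar x_k=\frac1n\sum_ix_{i,k}$. The quantity to be bounded is
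\begin{equation*}
\mathcal{R}_T=\sum\nolimits_{k=1}^T\Delta_k,\qquad\Delta_k=\E[f(\bar x_k)-f(x^*)].
\end{equation*}
The mean consensus and compression errors are
\begin{equation*}
U_{1,k}=\E\|\bX_k-\bH\bX_k\|^2,\quad U_{2,k}=\E\|\bX_k-\hX_{k+1}\|^2.
\end{equation*}
With $z=(1-\epsilon)x^*$ and $\bZ=\mathbf{1}z^{\mathsf T}$, define the potential
\begin{equation*}
V_k=\E\|\bX_k-\bZ\|^2+U_{2,k}.
\end{equation*}

\subsection{Convergence analysis for Lipschitz functions}
\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:c} hold. Run Com-DSZO with $\eta_k=1/(M\sqrt{k+c})$, where $M,c>0$, and with
\begin{equation}\label{eq:gamma}
0<\gamma\beta\le c_0/2.
\end{equation}
Then, for every $T\ge1$,
\begin{align}\label{eq:main}
\mathcal{R}_T\le{}&2M\bar R^2\Big(\sqrt{T+c}+\frac{\sqrt{m+c}}{c_0^2}\Big)\nonumber\\
&+\frac KM\sqrt T+(\mu+\epsilon\bar R)L_fT,
\end{align}
where $m=\min\{T,2/c_0\}$ and $K=L_f^2\big(\frac{2d^2}{c_0}+\frac1{\gamma\delta}\big)$.
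\end{thm}

The theorem rests on the following lemma, which is proved in the Appendix.

\begin{lem}\label{lem:descent}
In the setting of Theorem~\ref{thm:main}, for every $k\ge1$ we have $U_{2,k}\le4n\bar R^2/c_0^2$ and
\begin{align}\label{eq:descent}
V_{k+1}\le{}&V_k-\gamma\delta\,U_{1,k}-\frac{c_0}2U_{2,k}\nonumber\\
&-2\eta_k\E\langle\bG_k,\bX_k-\bZ\rangle+\frac{2\eta_k^2}{c_0}\E\|\bG_k\|^2.
\end{align}
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\nu=(\mu+\epsilon\bar R)L_f$ and $k\ge1$, so that $x_{i,k}\in\Omega_\epsilon$. Apply Lemma~\ref{lem:estimator} conditionally on $\bX_k$, and then use Lipschitz continuity to replace $x_{i,k}$ by $\bar x_k$ and $z$ by $x^*$:
\begin{equation*}
\E\langle\bG_k,\bX_k-\bZ\rangle\ge n(\Delta_k-\nu)-L_f\sum_{i=1}^n\E\|x_{i,k}-\bar x_k\|.
\end{equation*}
Insert this and $\E\|\bG_k\|^2\le nd^2L_f^2$ into \eqref{eq:descent}. The term $-\gamma\delta U_{1,k}$ absorbs the disagreement, since $2\eta_kL_ft-\gamma\delta t^2\le\eta_k^2L_f^2/(\gamma\delta)$ for $t=\|x_{i,k}-\bar x_k\|$. After division by $\eta_k$,
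\begin{equation}\label{eq:step}
2n(\Delta_k-\nu)\le\frac{V_k-V_{k+1}}{\eta_k}-\frac{c_0}{2\eta_k}U_{2,k}+nK\eta_k.
\end{equation}

We sum by parts, as in \cite{zinkevich}. Let $\theta_1=1/\eta_1$ and $\theta_k=1/\eta_k-1/\eta_{k-1}>0$ for $k\ge2$. Then $\sum_{k=1}^T(V_k-V_{k+1})/\eta_k\le\sum_{k=1}^T\theta_kV_k$. Since $V_k\le4n\bar R^2+U_{2,k}$, summing \eqref{eq:step} gives
\begin{align*}
2n(\mathcal{R}_T-\nu T)\le{}&\frac{4n\bar R^2}{\eta_T}+nK\sum_{k=1}^T\eta_k\\
&+\sum_{k=1}^T\Big(\theta_k-\frac{c_0}{2\eta_k}\Big)U_{2,k}.
\end{align*}
For $k>2/c_0$ we have $\theta_k\eta_k=1-\sqrt{1-1/(k+c)}\le1/k<c_0/2$, so only the indices $k\le m$ can contribute positively to the last sum. That sum is thus at most
\begin{equation*}
\frac{4n\bar R^2}{c_0^2}\sum_{k\le m}\theta_k\le\frac{4n\bar R^2}{c_0^2}M\sqrt{m+c}.
\end{equation*}
Finally $\sum_{k=1}^T\eta_k\le2\sqrt T/M$, and \eqref{eq:main} follows.
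\end{IEEEproof}

\subsection{Rates for smooth and non-smooth functions}
We now read off the statements of \cite{hua}. Theorem~1 there assumes in addition that each $\nabla f_i$ is $L_m$-Lipschitz and that the stochastic gradients have bounded variance. It takes $\mu=1/\sqrt T$, $\epsilon=\mu/(2\underline R)$, $c>4$, $M=M_1:=4dL_m(5+10/n)$, and
\begin{equation}\label{eq:oldgamma}
0<\gamma<\min\{1,\delta/\kappa_1,c_0/\kappa_2\}.
\end{equation}
Its conclusion is
\begin{align}\label{eq:old}
\mathcal{R}_T\le{}&\mathcal{O}(1)+\mathcal{O}(\sqrt T)+\mathcal{O}(1/T)+\mathcal{O}(1/\sqrt T)\nonumber\\
&+\mathcal{O}\Big(\frac{\kappa_3}{1-\kappa_0}\big(\sqrt{T+c}+\ln(T+c)\big)\Big).
\end{align}
Here $\kappa_0\in[0,1)$ is a contraction factor, and
\begin{align*}
\kappa_1&=\delta/4+2(1+c_0^{-1})^2\gamma\beta^2,\\
\kappa_2&=(1+c_0^{-1})^2\gamma\beta^2+(1+2/\delta)\beta^2,\\
\kappa_3&=nd^2L_f^2\Big[4\Big(1+\frac{\gamma\delta}2\Big)\Big(1+\frac2{\gamma\delta}\Big)+2+\frac2{c_0}\Big].
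\end{align*}

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{as:graph}--\ref{as:c} hold, and let $\underline R,L_m,c>0$. Take $\mu=1/\sqrt T$, $0\le\epsilon\le\min\{1,\mu/\underline R\}$, $\eta_k=1/(M\sqrt{k+c})$, and any $\gamma$ that satisfies \eqref{eq:oldgamma} or \eqref{eq:gamma}.

1) For $M=M_1$, the bound \eqref{eq:old} holds with any $\kappa_0\in[0,1)$. More precisely,
\begin{align*}
\mathcal{R}_T\le{}&\frac{2M_1\bar R^2\sqrt{c+2/c_0}}{c_0^2}+2M_1\bar R^2\sqrt{T+c}\\
&+\Big(1+\frac{\bar R}{\underline R}\Big)L_f\sqrt T+\frac{\kappa_3}{nM_1}\sqrt T.
\end{align*}

2) Regard $\bar R,\underline R,L_f,L_m$ as constants. If $1/(\gamma\delta)=\mathcal{O}(c_0^{-2})$, then
\begin{equation*}
\mathcal{R}_T\le\begin{cases}
\mathcal{O}\big(d\sqrt{T+c}/(\psi r\omega)^2\big),&M=M_1,\\[2pt]
\mathcal{O}\big(d^2\sqrt{T+c}/(\psi r\omega)^2\big),&M=1.
\end{cases}
\end{equation*}
\end{corollary}
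\begin{IEEEproof}
By \eqref{eq:spectrum}, $\kappa_2\ge2\beta^2/\delta\ge2\beta$. Hence \eqref{eq:oldgamma} implies \eqref{eq:gamma}, and \eqref{eq:main} applies. For 1), use $m\le2/c_0$ and $nK\le\kappa_3$. For 2), use $m\le T$, $K=\mathcal{O}(d^2/c_0^2)$ and $20dL_m\le M_1\le40dL_m$.
\end{IEEEproof}

Part 1) is the main theorem of \cite{hua}. Part 2) gives the compression trade-off of \cite[Corollary~1]{hua}, with $d$ in place of $d^2$, and the nonsmooth rate of \cite[Theorem~2]{hua}. Those two statements suppress the dependence on $\gamma\delta$. Their proofs use $\kappa_3=\mathcal{O}(d^2/c_0)$, which implies our hypothesis $1/(\gamma\delta)=\mathcal{O}(c_0^{-2})$. On a fixed network, that hypothesis holds for $\gamma=c_0/(2\beta)$. Some lower bound on $\gamma$ is necessary, as the next example shows.

\begin{exmp}\label{ex}
Let $n=2$, $d=1$, $\Omega=[-1,1]$, $\bW=\bH$, $F_1(x)=3x$ and $F_2(x)=-x$, with $\mathcal{C}(x)=x$ and $\psi=1$. The estimator \eqref{eq:estimator} is then exact. If $\gamma\le\eta_T$, agents started at $x_{1,0}=-(1-\epsilon)$ and $x_{2,0}=1-\epsilon$ do not move up to time $T$. Hence $\bar x_k=0$ and $\mathcal{R}_T=T$.
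\end{exmp}

\begin{rem}
The simplification comes from following $\bX_k$ instead of $\bar x_k$. Projection is nonexpansive on the stacked states, but not on their averages. For instance, moving the pair $(1,0)$ to $(2,-1)$ preserves its average, and projecting the result onto $[-1,1]^2$ changes it. With $\bX_k$ there is no projection error to bound. The coupled recursions of \cite{hua}, their four free parameters, their geometric convolutions and the smoothness estimates are then all unnecessary.
\end{rem}

\subsection{Stochastic batch feedback}
The variant VR-Com-DSZO of \cite{hua} averages \eqref{eq:estimator} over all pairs formed from $b_1$ independent directions and $b_2$ independent samples.

\begin{corollary}
Theorem~\ref{thm:main} holds for VR-Com-DSZO with $d^2$ replaced by $1+d^2/b_1$ in $K$.
\end{corollary}
\begin{IEEEproof}
The proof of Theorem~\ref{thm:main} uses only the mean and the second moment of the estimator, and the mean is unchanged. Given the state and the samples, the estimator averages $b_1$ independent vectors of norm at most $dL_f$. As in Lemma~\ref{lem:estimator}, their common mean is the gradient of an $L_f$-Lipschitz function. The second moment is therefore at most $L_f^2+d^2L_f^2/b_1$.
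\end{IEEEproof}

\begin{rem}
We do not claim the factor $1/(b_1b_2)$ that multiplies the entire bound in \cite[Theorem~3]{hua}. It cannot hold uniformly in the batch sizes, since batching has no effect in Example~\ref{ex}.
\end{rem}

\section*{Appendix}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:descent}]
We begin with the usual estimate for difference compression (cf.\ \cite{choco,ef21}). By \eqref{eq:hat} and \eqref{eq:contract}, for $k\ge0$,
\begin{align}\label{eq:u2}
U_{2,k+1}&\le(1-2c_0)\,\E\|(\bX_k-\hX_{k+1})+(\bX_{k+1}-\bX_k)\|^2\nonumber\\
&\le(1-c_0)\big(U_{2,k}+c_0^{-1}\E\|\bX_{k+1}-\bX_k\|^2\big).
\end{align}
The second line uses $\|a+b\|^2\le(1+c_0)(\|a\|^2+c_0^{-1}\|b\|^2)$ and $(1-2c_0)(1+c_0)\le1-c_0$. All states lie in $\bar R\,\mathbb{B}$, so $U_{2,0}\le n\bar R^2$ by \eqref{eq:contract}, and $\|\bX_{k+1}-\bX_k\|^2\le4n\bar R^2$. As $(1-c_0)(c_0^{-2}+c_0^{-1})\le c_0^{-2}$, induction gives $U_{2,k}\le4n\bar R^2/c_0^2$. In particular, all expectations below are finite.

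Let $k\ge1$. Both $\bZ$ and $\bX_k$ lie in $\Omega_\epsilon^n$, so nonexpansiveness of the projection in \eqref{eq:x} yields
\begin{equation*}
\|\bX_{k+1}-\bZ\|\le\|\bX_k-\bZ-\bP_k\|,\quad\|\bX_{k+1}-\bX_k\|\le\|\bP_k\|.
\end{equation*}
Square the first inequality, insert the second into \eqref{eq:u2}, and add:
\begin{equation}\label{eq:v}
V_{k+1}\le V_k-c_0U_{2,k}-2\E\langle\bP_k,\bX_k-\bZ\rangle+\frac1{c_0}\E\|\bP_k\|^2.
\end{equation}
The last term satisfies
\begin{equation}\label{eq:p}
\frac1{c_0}\|\bP_k\|^2\le\frac2{c_0}\|\bA\hX_{k+1}\|^2+\frac{2\eta_k^2}{c_0}\|\bG_k\|^2.
\end{equation}
By \eqref{eq:spectrum} and \eqref{eq:gamma}, $\gamma\delta(\bI-\bH)\preceq\bA\preceq\frac{c_0}2\bI$, and hence $\frac2{c_0}\bA^2\preceq\bA$. Since $\bA$ is symmetric and $\bA\bZ=0$, polarization gives
\begin{align}\label{eq:polar}
&2\E\langle\bA\hX_{k+1},\bX_k-\bZ\rangle\nonumber\\
&\quad=\E\big[\|\hX_{k+1}\|_{\bA}^2+\|\bX_k\|_{\bA}^2-\|\bX_k-\hX_{k+1}\|_{\bA}^2\big]\nonumber\\
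&\quad\ge\frac2{c_0}\E\|\bA\hX_{k+1}\|^2+\gamma\delta\,U_{1,k}-\frac{c_0}2U_{2,k}.
\end{align}
Substitute \eqref{eq:p} and \eqref{eq:polar} into \eqref{eq:v}. The terms in $\|\bA\hX_{k+1}\|^2$ cancel, and \eqref{eq:descent} remains.
\end{IEEEproof}

\end{document}
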